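# No-Regret Online Factorization Machines Need Superlinear Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Factorization Machine (FM) of rank $k$ on $d$ features has $O(kd)$ parameters, but the known online algorithms with vanishing average regret store a $d\times d$ matrix. Sketching reduces the memory and adds a regret term that can grow linearly with time. We prove that, under standard worst-case complexity assumptions, no polynomial-time algorithm avoids both costs. Under the Exponential Time Hypothesis (ETH), every efficient no-regret learner needs $kd^{1+\Omega(1)}$ bits for the squared, hinge and logistic losses. Memory $kd\cdot\mathrm{polylog}(d)$ is already impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For classification, Gap-ETH implies that $d^{1+\Omega(1)}$ bits are needed even at rank two. The bounds allow randomized learners with arbitrary predictors. They hold on noiseless i.i.d. streams that Follow-The-Regularized-Leader learns in polynomial time. Overparameterization is therefore computationally necessary for training FMs.

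**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Problems, reductions and completeness.

**KEYWORDS:** Factorization Machine; Online Learning; Memory Lower Bound; Overparameterization

## 1 INTRODUCTION

Factorization Machines [22] model pairwise feature interactions with a low-rank matrix. They are popular in recommendation and advertising because the model is small and can be updated as samples arrive.

There are two common ways to train them online. Updating the factors directly takes $O(kd)$ memory, but the problem is non-convex and has no general regret guarantee. Follow-The-Regularized-Leader (FTRL) on the whole interaction matrix has $O(\sqrt T)$ regret, but takes $\Theta(d^2)$ memory. Luo et al. [17] proposed Sketched FTRL to combine the two advantages. Their regret bound has an extra term, given by the spectral tails of the accumulated gradients, which in general grows linearly in $T$.

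One may hope that a better algorithm removes this term. Memory $O(kd)$ suffices for Gaussian features [16]. Buzaglo et al. [6] recently obtained nearly optimal regret in linear memory for online PCA, whose loss is linear in the matrix.

In this paper we show that no such algorithm exists for the losses used with FMs. Every polynomial-time learner with regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ obeys the following bounds (Theorems 5 and 6).

| Comparator | Losses | Assumption | Bits of memory |
|---|---|---|---|
| rank $k$ | squared, hinge, logistic | ETH | $kd^{1+c}$ |
| rank $k$ | squared, hinge, logistic | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $kd\cdot2^{(\log d)^{1-\epsilon}}$ |
| rank 2 | hinge, logistic | Gap-ETH | $d^{1+c}$ |
| rank 2 | hinge, logistic | $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ | $d\cdot2^{(\log d)^{1-\epsilon}}$ |

Here $\epsilon>0$ is arbitrary, and $c>0$ depends on the exponents in the learner's time and regret bounds. Nothing is assumed about what the learner stores or how it predicts.

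We follow Hirahara's idea [14] of hiding labels by secret sharing under long random keys. A solution of a hard problem identifies a few keys that suffice to recover the labels. When no solution exists, many keys must be remembered. The main difficulty is to make the decoder an FM with polynomially bounded coefficients and hardly more parameters than the keys it uses. For rank $k$, we do this with integer-valued masks. For rank two, we show that an inner product can perform a sequence of table lookups while paying almost nothing in dimension for the answers.

Section 2 fixes the model. Section 3 constructs the two hard streams, and Section 4 proves the lower bounds. Section 5 discusses earlier work, and Section 6 concludes.

## 2 PRELIMINARIES

We first set up the notation and the learning problem, and then recall the hardness results that we use.

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$, and let $\mathbf e_p$ be a standard basis vector. The symbol $\log$ has base two. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. Total variation distance satisfies Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. A random sign $Z$ with mean $\beta$ satisfies

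$$\beta^2/2\le \ln 2-H(Z)\le\beta^2. \tag{1}$$

### 2.2 Factorization Machine

A sample consists of a label $b\in\{\pm1\}$ and a feature vector $\mathbf a\in[-1,1]^d$, whose entries are rationals of at most $d$ bits. An FM predicts

$$z=w_0+\mathbf w^\top\mathbf a+\mathbf a^\top\mathbf X\mathbf a$$

with $\mathbf X$ symmetric. We call it a *$(k,B)$-model* if $\mathrm{rank}(\mathbf X)\le k$ and all coefficients have absolute value at most $B$.

The loss is $\frac12(z-b)^2$, $\max(1-bz,0)$ or $\ln(1+e^{-bz})$. A *mistake* is the event $\mathrm{sign}(z)\ne b$, where $\mathrm{sign}(0)=1$. Each of the three losses is at least $1/2$ on a mistake.

### 2.3 Online Learning with Bounded Memory

The learner is given $(d,k,B,T)$. In each round it sees $\mathbf a_t$, predicts a number $z_t$, and then sees $b_t$. Its *memory* is the number of bits kept between rounds. The round number, the workspace within a round, and a read-only random tape are free.

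For an integer $C\ge2$, a learner is *$C$-efficient* if:

- its total running time is at most $(dBT)^C$;
- on every fixed sequence, its expected regret against every $(k,B)$-model is at most $(dB)^CT^{1-1/C}$.

FTRL over the box of coefficients, with rounding, is $C$-efficient for an absolute constant $C$. It uses $O(d^2\log(dBT))$ bits.

A *source* is a family of sample distributions $\mathcal D_K$ indexed by a uniformly random key $K$.

- It is *$(k,B)$-realizable* if, for every $K$, some $(k,B)$-model has loss at most $1/100$ on the whole support of $\mathcal D_K$.
- It is *$S$-hiding* if $\Pr[\hat b(M,\mathbf a)\ne b]\ge2/5$ for every function $\hat b$ and every random variable $M$ with at most $2^S$ values. Here $M$ may depend arbitrarily on $K$, and $(\mathbf a,b)\sim\mathcal D_K$ is independent of $M$ given $K$.

**LEMMA 1.** *Draw $K$, and run a $C$-efficient learner on $T=25^C(dB)^{C^2}$ independent samples from $\mathcal D_K$. If the source is $(k,B)$-realizable, a uniformly random round is a mistake with probability at most $1/10$. If the source is $S$-hiding and the memory is at most $S$, this probability is at least $2/5$.*

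PROOF. In the first case the expected total loss is at most $T/100+T/25=T/20$, and each mistake costs at least $1/2$. In the second case, fix the tape and the round, and let $M$ be the memory state before that round. □

Thus a constant number of simulations tells the two cases apart, in time $(dB)^{O(C^3)}$ plus the time for sampling.

### 2.4 Complexity Assumptions

All assumptions refer to bounded-error randomized algorithms.

The *clique hypothesis* says that for every $e$ there is an $s$ such that $s$-cliques in $n$-vertex graphs cannot be detected in time $O(n^e)$. It is a form of $\mathrm{FPT}\ne\mathrm W[1]$, and it follows from ETH [7].

*Gap-ETH* [9, 18] says that, for some $\epsilon_0>0$, time $2^{\Omega(\nu)}$ is needed to distinguish satisfiable 3CNF formulas with $\nu$ clauses from those in which every assignment violates an $\epsilon_0$ fraction of the clauses.

The *weight* of a monotone formula is the least number of true variables in a satisfying assignment. A *projection game* draws a triple $(j,j',\pi)$. One player sees only $j$ and answers $w$. The other sees only $j'$ and answers $w'$. They win if $\pi(w)=w'$, and the *value* is their best winning probability.

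**THEOREM 1 (known results).**

*(a) [10] For every $\epsilon>0$, given $s$ and a monotone formula of size $W$, it is NP-hard to distinguish weight at most $s$ from weight greater than $s\,2^{(\log W)^{1-\epsilon}}$.*

*(b) [3, 11, 21] There is $c_0>0$ with the following property. Consider projection games in which each question is uniform on $[\nu]$ and answers lie in $[8]$. It is NP-hard to distinguish YES games, of value $1$, from NO games, whose $N$-fold parallel repetition has value at most $8^{-c_0N}$ for every $N$. Under Gap-ETH this takes time $2^{\Omega(\nu)}$.*

Part (b) uses the clause–variable game of a 3CNF formula in which each variable occurs five times. The standard reduction to this form has linear size. Taking three copies of each clause and five of each variable makes the two question sets equally large.

## 3 METHODOLOGY

We build one source from a monotone formula and another from a projection game. Both can be sampled without knowing a solution, and both are realizable when a solution exists.

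### 3.1 Masked Secret Sharing

Let $\Phi$ be a monotone formula with binary gates, at most $W$ leaves, and variables in $[W]$. Write $i(v)$ for the variable at leaf $v$. Choose any $d\ge4W^6$, and put

$$m=W^5,\qquad \lambda=d-Wm-W\ge d/2 .$$

The key consists of independent uniform strings $K_{p,i}\in\{0,1\}^m$ for $p\in[\lambda]$ and $i\in[W]$. Algorithm 1 uses the secret sharing scheme of Benaloh and Leichter [4] over the integers [8].

> **Algorithm 1** Sampling from the formula source
>
> 1. Draw $b\in\{\pm1\}$ and $p\in[\lambda]$ uniformly. Give the root the value $b$.
> 2. An OR gate passes its value to both children. An AND gate with value $\sigma$ draws a uniform $r\in[m]$, and passes $r$ to the left and $\sigma-r$ to the right. Let $\sigma_v$ be the value at leaf $v$.
> 3. For each leaf $v$, draw $\mathbf x_v\in\{0,1\}^m$ uniformly and set $y_v=\langle\mathbf x_v,K_{p,i(v)}\rangle$.
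> 4. Output $b$ and $\mathbf a=\big(\mathbf e_p,\ (\mathbf x_v)_v,\ (\frac{\sigma_v+y_v}{2Wm})_v\big)$, padded with zeros to length $d$.

Since $|\sigma_v|\le Wm$ and $0\le y_v\le m$, the features lie in $[-1,1]$.

**LEMMA 2.** *If $\Phi$ has weight at most $s\le W$, the formula source is $(sm,250d^3)$-realizable for each of the three losses, with $\mathbf X$ positive semi-definite.*

PROOF. Let $A$ be a satisfying set with $|A|\le s$. Descend from the root, following one true child of each OR gate and both children of each AND gate. The set $\mathcal L$ of leaves reached has its variables in $A$, and $\sum_{v\in\mathcal L}\sigma_v=b$. Define

$$\boldsymbol\xi=\Big(\sum_{v\in\mathcal L:\,i(v)=i}\mathbf x_v\Big)_{i\in A},\qquad \boldsymbol\zeta=(K_{p,i})_{i\in A}.$$

For fixed $K$, both vectors are linear in $\mathbf a$ and have at most $sm$ coordinates. Also $\langle\boldsymbol\xi,\boldsymbol\zeta\rangle=\sum_{v\in\mathcal L}y_v$. The number $\|\boldsymbol\zeta\|^2$ depends only on $p$, so it is linear in $\mathbf e_p$. Hence

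$$z=\sum_{v\in\mathcal L}(\sigma_v+y_v)-25d^2\|\boldsymbol\zeta\|^2+\Big\|\frac{\boldsymbol\xi}{10d}-5d\,\boldsymbol\zeta\Big\|^2=b+\frac{\|\boldsymbol\xi\|^2}{100d^2}$$

is an FM with $\mathbf X=\mathbf Q\mathbf Q^\top$, rank at most $sm$, and coefficients at most $25d^3$. Since $\|\boldsymbol\xi\|\le Wm\le d$, we have $|z-b|\le1/100$. Use $z$ for the squared loss and $10z$ for the other two. □

The quadratic part involves only $0/1$ features. The lemma therefore also holds under the convention of [22], which omits the diagonal of $\mathbf X$.

### 3.2 Table Lookup by an Inner Product

Suppose a weight vector encodes a table $f:[n]\to[q]$, and a feature vector specifies addresses $j=(j_1,\dots,j_\ell)$. We want their inner product to select the answer $f(j)=(f(j_1),\dots,f(j_\ell))$. One-hot encoding takes dimension $n^\ell q^\ell$, and the factor $q^\ell$ would cancel our whole lower bound.

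We avoid this factor by letting each answer share coordinates with the next address. Quadratic exponents then suppress false matches, by a midpoint argument of the kind used for induced matchings [1].

**THEOREM 2.** *Fix $\ell$. For all $n\ge q\ge2$ there are $D=\Theta(n^\ell q^2)$ and vectors $\psi(j,w)\in[0,1]^D$, indexed by $j\in[n]^\ell$ and $w\in[q]^\ell$, with the following properties. They have $O(\log q)$-bit entries and are computable in time $\mathrm{poly}(D)$. For fixed $j$ their supports are disjoint. For every table $f$ and every $j$, the number $\mu=\|\psi(j,f(j))\|^2$ satisfies*

$$\mu\ge q^{-O(1)},\qquad \sum_{(w,\bar\jmath)\ne(f(j),j)}\big\langle\psi(j,w),\psi(\bar\jmath,f(\bar\jmath))\big\rangle\le\frac\mu2. \tag{2}$$

*The implied constants depend only on $\ell$.*

PROOF. Let $L=5\cdot10^{\ell+1}$, and let $N$ be the least integer with $(L/5)^N\ge q$. The number of $\mathbf x\in\mathbb Z^N$ with $\|\mathbf x\|^2\le N$ is at most $e^N(\sum_{x\in\mathbb Z}e^{-x^2})^N\le5^N$. Greedy selection therefore gives $q$ points of $\{0,\dots,L-1\}^N$ with pairwise squared distances greater than $N$. Identify $[q]$ with these points.

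Encode each address $x\in[n]$ injectively as $(o(x),\gamma(x))\in[\lceil n/q\rceil]\times[q]$. With the conventions $w_0=\mathbf 0$ and $\gamma(j_{\ell+1})=\mathbf 0$, define

$$\iota(j,w)=\Big((o(j_i))_{i\le\ell},\ (\gamma(j_i)+w_{i-1})_{i\le\ell+1}\Big),$$

$$F(j,w)=\sum_{i=1}^{\ell+1}\theta_i\|\gamma(j_i)-w_{i-1}\|^2,\qquad\theta_i=\ell L(L^2+1)^{\ell+1-i}.$$

Set $\psi(j,w)=2^{-F(j,w)}\mathbf e_{\iota(j,w)}$. The indices fit in dimension

$$D=\lceil n/q\rceil^\ell(2L)^{N(\ell+1)}=\lceil n/q\rceil^\ell\big((L/5)^N\big)^{\ell+2}=\Theta(n^\ell q^2).$$

For fixed $j$, the index determines $w$. Also $F$ is an integer of size $O(N)=O(\log q)$. It remains to bound the sum in (2).

Write $w^*=f(j)$ and $\bar w=f(\bar\jmath)$, and suppose $\iota(j,w)=\iota(\bar\jmath,\bar w)$. If $\bar\jmath=j$, then $w=w^*$, and this term is excluded. Otherwise let $i$ be the first index with $\bar\jmath_i\ne j_i$. The $o$-coordinates agree, so $\Delta=\gamma(\bar\jmath_i)-\gamma(j_i)$ satisfies $\|\Delta\|^2>N$.

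We have $\bar w_{h-1}=w^*_{h-1}$ for $h\le i$. Equality of the indices then gives

$$w_{h-1}=w^*_{h-1}\quad(h<i),\qquad w_{i-1}=w^*_{i-1}+\Delta. \tag{3}$$

So the terms before the $i$-th agree in $F(j,w)$, $F(\bar\jmath,\bar w)$ and $F(j,w^*)$. With $\mathbf v=\gamma(j_i)-w^*_{i-1}$, the three $i$-th terms are $\theta_i\|\mathbf v-\Delta\|^2$, $\theta_i\|\mathbf v+\Delta\|^2$ and $\theta_i\|\mathbf v\|^2$. Every later squared norm lies in $[0,NL^2]$. By the parallelogram law,

$$F(j,w)+F(\bar\jmath,\bar w)-2F(j,w^*)\ge2N\Big(\theta_i-L^2\sum_{h>i}\theta_h\Big)=2N\ell L.$$

Each nonzero term in (2) is thus at most $\mu4^{-N\ell L}$.

Equation (3) also excludes $w=w^*$. As $j$ was arbitrary, the map $\bar\jmath\mapsto\iota(\bar\jmath,f(\bar\jmath))$ is injective, so each $w$ contributes at most one nonzero term. The sum is at most $q^\ell\mu4^{-N\ell L}\le\mu(L/4^L)^{N\ell}\le\mu/2$. □

### 3.3 A Source of Rank Two

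Take a game from Theorem 1(b). Fix $\ell=\max(8,\lceil10/c_0\rceil)$, and let $r\le\nu/\ell$ be a parameter. Repeat the game $r\ell$ times, and divide the coordinates into $\ell$ blocks of length $r$. Following Dinur [9], tell each player only the multiset of its questions in each block. The player answers in sorted order, and $\pi$ accounts for the sorting.

Questions now lie in $[n]^\ell$ and answers in $[q]^\ell$, where

$$n=\binom{\nu+r-1}{r},\qquad q=8^r\le(\nu/r)^r\le n\le(2e\nu/r)^r.$$

**LEMMA 3.** *In the new game each question has probability at most $q/n^\ell$. In the YES case there are tables $f,f':[n]\to[q]$ such that $\pi(f(j))=f'(j')$ always holds. In the NO case the value is at most $q^{-10}$.*

PROOF. A multiset has probability at most $r!/\nu^r\le(1+r/\nu)^r/n$, and $(1+r/\nu)^{r\ell}\le e^r\le q$. A perfect strategy, applied to each coordinate, gives the tables. Any strategy for the new game is also one for the ordinary repetition, whose value is at most $8^{-c_0r\ell}\le q^{-10}$. □

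Put $Q=q^\ell$ and $\Lambda=Q^2+1$. The key consists of independent uniform strings $K_{j,w},K'_{j,w}\in\{\pm1\}^\Lambda$ for $j\in[n]^\ell$ and $w\in[q]^\ell$.

> **Algorithm 2** Sampling from the game source
>
> 1. Draw $(j,j',\pi)$ from the game, and draw $b\in\{\pm1\}$ uniformly.
> 2. For each $w\in[q]^\ell$, draw $\chi_w\in\{\pm1\}$ and $p_w,p'_w\in[\Lambda]$, independently and uniformly.
> 3. Set $\rho_w=\chi_{\pi(w)}K_{j,w}[p_w]$ and $\rho'_w=b\,\chi_wK'_{j',w}[p'_w]$.
> 4. Output $b$ and $\mathbf a=(\mathbf a^L,\mathbf a^R)$, where $\mathbf a^L=\sum_w\rho_w\,\psi(j,w)\otimes\mathbf e_{p_w}$ and $\mathbf a^R=\sum_w\rho'_w\,\psi(j',w)\otimes\mathbf e_{p'_w}$.

By disjointness of supports, the features lie in $[-1,1]$. The dimension is $d=2D\Lambda=O(n^\ell q^{2\ell+2})$. For large $r$ we therefore have

$$\log d\le4\ell r\log(2e\nu/r),\qquad\log q=3r. \tag{4}$$

**LEMMA 4.** *In the YES case, the game source is $(2,d^{O(1)})$-realizable for the hinge and logistic losses.*

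PROOF. Define

$$\mathbf u=\sum_{\bar\jmath}\psi(\bar\jmath,f(\bar\jmath))\otimes K_{\bar\jmath,f(\bar\jmath)},\qquad \mathbf u'=\sum_{\bar\jmath}\psi(\bar\jmath,f'(\bar\jmath))\otimes K'_{\bar\jmath,f'(\bar\jmath)}.$$

By (2), there are $\mu,\mu'\ge q^{-O(1)}$ such that

$$|\langle\mathbf u,\mathbf a^L\rangle-\mu\chi_{\pi(f(j))}|\le\mu/2,\qquad|\langle\mathbf u',\mathbf a^R\rangle-\mu'b\chi_{f'(j')}|\le\mu'/2.$$

Since $\pi(f(j))=f'(j')$, it follows that $b\langle\mathbf u,\mathbf a^L\rangle\langle\mathbf u',\mathbf a^R\rangle\ge\mu\mu'/4$. A product of two linear forms is a quadratic form of rank at most two. Multiplying it by $q^{O(1)}$ gives $bz\ge10$ on every sample. □

## 4 THEORETICAL ANALYSIS

We now show that both sources are hiding when no solution exists. These two statements are unconditional. We then combine them with Lemma 1.

### 4.1 The Formula Source

An integer mask is not uniform, so it does not act as a one-time pad. It is enough that it hides a small shift.

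**LEMMA 5.** *Let $Y\in\{0,1\}^m$ take each value with probability at most $\tau$, and let $\mathbf x\in\{0,1\}^m$ be independent and uniform. Then*

$$\mathrm{TV}\big((\mathbf x,\langle\mathbf x,Y\rangle),\ (\mathbf x,\langle\mathbf x,Y\rangle+2)\big)=O\big(m^{-1/4}+\sqrt{m\tau2^{m/2}}\big).$$

PROOF. Let $P_{\mathbf x}$ be the law of $\langle\mathbf x,Y\rangle$ given $\mathbf x$, and let $Y'$ be an independent copy of $Y$. By Parseval's identity,

$$\mathbb E_{\mathbf x}\sum_y\big(P_{\mathbf x}(y)-P_{\mathbf x}(y-2)\big)^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{2\mathrm i\theta}|^2\;\mathbb E\,e^{\mathrm i\theta\langle\mathbf x,Y-Y'\rangle}\,d\theta.$$

If $Y$ and $Y'$ differ in $h$ places, the expectation over $\mathbf x$ has modulus $\cos^h(\theta/2)\le e^{-h\theta^2/8}$. A Hamming ball of radius $m/10$ has at most $2^{m/2}$ points, so $\Pr[h\le m/10]\le\tau2^{m/2}$. The right-hand side is therefore at most

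$$\frac1{2\pi}\int_{\mathbb R}4\theta^2e^{-m\theta^2/80}d\theta+4\tau2^{m/2}=O(m^{-3/2}+\tau2^{m/2}).$$

The sum over $y$ has at most $m+3$ nonzero terms, and Cauchy–Schwarz completes the proof. □

**THEOREM 3.** *Let $W$ be sufficiently large, let $g,s\ge1$, and put $k=sm$. If $\Phi$ has weight greater than $gs$, the formula source is $(gkd/400)$-hiding.*

PROOF. Let $M$ take at most $2^S$ values, where $S=gkd/400\le gsm\lambda/200$.

*Few keys are exposed.* Given a value of $M$, call a string *heavy* for $(p,i)$ if its posterior probability as the value of $K_{p,i}$ exceeds $2^{-3m/4}$. There are at most $2^{3m/4}$ such strings. Call $(p,i)$ *exposed* if the actual $K_{p,i}$ is heavy, and let $Z$ count the exposed pairs.

For a fixed value $\omega$ of $M$, let $Z_\omega$ count the keys lying in the heavy sets defined by $\omega$. The keys are independent and uniform, so $\mathbb E\,2^{mZ_\omega/4}\le2^{\lambda W}$. By Jensen's inequality,

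$$\frac m4\,\mathbb EZ\le\log\sum_\omega\mathbb E\,2^{mZ_\omega/4}\le S+\lambda W.$$

For the $p$ drawn in the test sample, let $E=\{i:(p,i)\text{ is exposed}\}$. Then $\mathbb E|E|\le gs/50+4W/m\le gs/25$. With probability at least $24/25$ we have $|E|\le gs$, and then $E$ does not satisfy $\Phi$.

*Changing the label shifts only unexposed shares.* Condition on $(M,p,E)$, where $E$ does not satisfy $\Phi$. Assign a shift $\delta\in\{0,2\}$ to each node, starting with $2$ at the root. An OR gate passes its shift to both children. An AND gate with shift $2$ passes $2$ to one child that is false under $E$, and $0$ to the other. An AND gate with shift $0$ passes $0$ to both. Every node with shift $2$ is false under $E$, so $\delta_v=2$ at a leaf implies $i(v)\notin E$.

Take a sharing of $b=-1$, and add to each AND gate's random number the shift of its left child. With root value $+1$, the new numbers produce the shares $\sigma+\delta$. Shifting one random number costs at most $2/m$ in total variation. Hence the law of $\sigma$ given $b=1$ is within $2W/m$ of the law of $\sigma+\delta$ given $b=-1$.

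The pair $(b,\sigma)$ is independent of $(M,p,E,\mathbf x,y)$. So the two conditional laws of $\mathbf a$, for $b=\pm1$, are at distance at most

$$\frac{2W}m+\sum_{v:\,i(v)\notin E}\mathrm{TV}\big((\mathbf x,y),(\mathbf x,y+2\mathbf e_v)\big). \tag{5}$$

*Unexposed masks hide the shifts.* Fix a leaf $v$, and condition also on the vectors $\mathbf x_{-v}$ and masks $y_{-v}$ of the other leaves. The vector $\mathbf x_v$ remains uniform and independent of the key. Let $\tau_v$ be the largest conditional probability of a value of $K_{p,i(v)}$.

The pair $(E,y_{-v})$ has at most $2^W(m+1)^W$ values. When $i(v)\notin E$, the key is not heavy, so its value has probability at most $2^{-3m/4}$ given $(M,p,\mathbf x_{-v})$. Summing over the values of $(E,y_{-v})$ gives

$$\mathbb E\big[\tau_v\mathbf 1\{i(v)\notin E\}\big]\le2^W(m+1)^W2^{-3m/4}.$$

By Lemma 5, Jensen's inequality and $m=W^5$, the expectation of (5) is $O(Wm^{-1/4})=o(1)$. Any predictor therefore succeeds with probability at most $\frac12+\frac12(\frac1{25}+o(1))\le\frac35$. □

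### 4.2 The Game Source

At rank two, each mask is a single key bit. A learner may know a little about every key, and may store parities across keys. The next lemma uses the conditioning argument of Raghavendra and Tan [20] to replace all such information by independent biases.

**LEMMA 6.** *Let $(K_\kappa)$ be finitely many independent uniform strings in $\{\pm1\}^\Lambda$, and let $M$ take at most $2^S$ values. Let $Z_\kappa=K_\kappa[p_\kappa]$, where the positions are uniform and independent of each other and of $(K,M)$. There is a random variable $\Omega$, which determines $M$ and all the positions, such that $\beta_\kappa=\mathbb E[Z_\kappa\mid\Omega]$ satisfies*

$$\mathbb E\sum_\kappa\beta_\kappa^2\le\frac{2S}{\Lambda-1}. \tag{6}$$

*Moreover, for every fixed set $A$ of keys, the expected relative entropy of the law of $Z_A$ given $\Omega$ from the product of its marginals is at most $|A|/(\Lambda-1)$.*

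PROOF. Extend each $p_\kappa$ to an independent uniform permutation $P_\kappa$ of $[\Lambda]$ with $P_\kappa(\Lambda)=p_\kappa$. Put $Z^h_\kappa=K_\kappa[P_\kappa(h)]$. For $0\le h<\Lambda$, define

$$\Omega_h=(M,P,Z^1,\dots,Z^h),\qquad\eta_\kappa(h)=\ln2-H(Z^\Lambda_\kappa\mid\Omega_h)\in[0,\ln2].$$

Take $\Omega=(h,\Omega_h)$, with $h$ independent and uniform on $\{0,\dots,\Lambda-2\}$.

Swapping two entries of any $P_\kappa$ preserves the joint law of $(K,M,P)$. Thus $H(Z_\kappa^{h+1}\mid\Omega_h)=H(Z_\kappa^\Lambda\mid\Omega_h)$. Subadditivity and the chain rule give

$$\sum_{h=0}^{\Lambda-1}\sum_\kappa\eta_\kappa(h)\le I(Z^1,\dots,Z^\Lambda;M\mid P)\le S\ln2.$$

Together with (1), this proves (6).

For $h\le\Lambda-2$, swap entries $h+1$ and $\Lambda$ for the keys in $A\setminus\{\kappa\}$. We get

$$H(Z_\kappa^\Lambda\mid\Omega_h,Z^\Lambda_{A\setminus\kappa})=H(Z_\kappa^\Lambda\mid\Omega_h,Z^{h+1}_{A\setminus\kappa})\ge H(Z_\kappa^\Lambda\mid\Omega_{h+1}).$$

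By the chain rule, the expected relative entropy at level $h$ is

$$\sum_{\kappa\in A}H(Z_\kappa^\Lambda\mid\Omega_h)-H(Z_A^\Lambda\mid\Omega_h)\le\sum_{\kappa\in A}\big(\eta_\kappa(h+1)-\eta_\kappa(h)\big).$$

Averaging over $h$ telescopes to the stated bound. □

**THEOREM 4.** *In the NO case, for sufficiently large $r$, the game source is $dq$-hiding.*

PROOF. Draw a position for every key in advance, and apply Lemma 6 with $S=dq$. Reveal both $\Omega$ and the independently drawn triple $(j,j',\pi)$ to the predictor. The sample uses $2Q$ key bits. By Lemma 6 and Pinsker's inequality, replacing their conditional law by the product of its marginals changes the success probability by at most $Q^{-1/2}$. We work with this product law, and denote the means by $\beta_{j,w}$ and $\beta'_{j',w'}$.

Fix $\Omega$ and $(j,j',\pi)$. Let $\alpha_{w'}=\mathbb E[\chi_{w'}\mid\rho]$. The bits $\rho_w$ with $\pi(w)=w'$ are independent given $\chi_{w'}$, and different values of $w'$ give independent groups. Hence, by (1),

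$$\mathbb E\alpha_{w'}^2\le2I(\chi_{w'};\rho)\le2\sum_{w:\pi(w)=w'}I(\chi_{w'};\rho_w)\le2\sum_{w:\pi(w)=w'}\beta_{j,w}^2.$$

Given $(b,\rho)$, the bits $\rho'_{w'}$ are independent with means $b\,\alpha_{w'}\beta'_{j',w'}$. By (1), their expected relative entropy from uniform is at most $2\Gamma$, where

$$\Gamma=\sum_w\beta_{j,w}^2\,(\beta'_{j',\pi(w)})^2.$$

If $\rho'$ were uniform and independent of $(b,\rho)$, the features would be independent of $b$. So the success probability is at most $\frac12+\min(1,\sqrt\Gamma)$.

Let $V=\sum_w\beta_{j,w}^2+\sum_{w'}(\beta'_{j',w'})^2$. By Lemma 3, (6) and $d=2D\Lambda$,

$$\mathbb EV\le\frac q{n^\ell}\cdot\frac{2dq}{\Lambda-1}=O(q^4).$$

Thus $V>q^{9/2}$ has probability $O(q^{-1/2})$.

For fixed $\Omega$, consider the following strategy for the game. If $\sum_w\beta_{j,w}^2\le q^{9/2}$, the first player answers each $w$ with probability at least $\beta_{j,w}^2/q^{9/2}$. Otherwise it answers arbitrarily. The second player independently does the same with $\beta'$. Since the value is at most $q^{-10}$,

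$$q^{-9}\,\mathbb E\big[\Gamma\,\mathbf 1\{V\le q^{9/2}\}\big]\le q^{-10}.$$

It follows that $\mathbb E\min(1,\sqrt\Gamma)=O(q^{-1/2})$. The overall success probability is at most $\frac12+O(q^{-1/2})\le\frac35$. □

### 4.3 The Memory Lower Bounds

We can now prove the main results. We say that a learner *needs* $S$ bits if its memory exceeds $S$ for infinitely many tuples $(d,k,B,T)$ with $B\le d^{O(1)}$ and $T\le d^{O(C^2)}$.

**THEOREM 5.** *Fix the squared, hinge or logistic loss, an integer $C\ge2$, and $\alpha\in(0,1]$. Consider only ranks $k\le d^\alpha$.*

*(a) Under the clique hypothesis, and hence under ETH, there is $c>0$ such that every $C$-efficient learner needs $kd^{1+c}$ bits.*

*(b) If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for every $\epsilon\in(0,1)$, every $C$-efficient learner needs $kd\cdot2^{(\log d)^{1-\epsilon}}$ bits.*

*Both parts hold even if regret is required only against positive semi-definite models.*

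PROOF. Put $e=\lceil7/\alpha\rceil$. Given a formula of size at most $W$ and a number $s\le W$, set $d=W^e$, $k=sW^5\le d^\alpha$ and $B=250d^3$. Suppose the learner's memory is at most $gkd/400$. By Lemma 1, Lemma 2 and Theorem 3, for large $W$ we can distinguish weight at most $s$ from weight greater than $gs$ in time $W^{O(eC^3)}$.

For (b), take $g=2^{(\log W)^{1-\epsilon/2}}$. Then $g/400\ge2^{(\log d)^{1-\epsilon}}$ for large $W$, and Theorem 1(a) applies.

For (a), we use a hashing construction due to Marx [19]. Let $G$ be a simple graph on $[n]$, let $s\ge2$ be a constant, and put $R=\lceil n^{1/s}\rceil$. Choose a prime $P\in(n,2n]$. Let $\mathcal H$ consist of the maps $u\mapsto((xu+y)\bmod P)\bmod R^2$ with $x,y\in\mathbb Z_P$ and $x\ne0$. Two distinct vertices collide under at most a $1/R^2$ fraction of these maps. So every set of at most $R$ vertices is mapped injectively by some $h\in\mathcal H$. With one variable $Y_u$ per vertex, define

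$$\Phi=\bigwedge_{h\in\mathcal H}\ \bigvee_{v\in\{0,\dots,R^2-1\}^s}\ \bigwedge_{1\le i<j\le s}\ \bigvee_{\substack{uu'\text{ an edge}\\h(u)=v_i,\ h(u')=v_j}}(Y_u\wedge Y_{u'}).$$

Empty disjunctions are false and are simplified away. If the whole formula becomes false, we report that there is no clique. The formula has $O(s^24^sn^6)$ leaves, which is at most $W=n^7$ for large $n$.

An $s$-clique satisfies $\Phi$. Conversely, suppose a set $E$ with $|E|\le R$ satisfies $\Phi$, and choose $h$ injective on $E$. The corresponding $v$ determines unique vertices $u_1,\dots,u_s\in E$, and they are pairwise adjacent. So a graph without an $s$-clique gives weight greater than $R$.

Take $g=R/s$. For large $n$ we have $g/400\ge n^{1/(2s)}=d^{1/(14es)}$. A learner with memory $kd^{1+1/(14es)}$ therefore detects $s$-cliques in time $n^{O(eC^3)}$, with an exponent independent of $s$. The clique hypothesis supplies an $s$ for which this is impossible. Set $c=1/(14es)$. □

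**THEOREM 6.** *Fix the hinge or logistic loss, and let $k=2$.*

*(a) Under Gap-ETH there is a constant $c_1>0$ such that, for every $C\ge2$, every $C$-efficient learner needs $d^{1+c_1/\log C}$ bits.*

*(b) If $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, then for every $C\ge2$ and $\epsilon\in(0,1)$, every $C$-efficient learner needs $d\cdot2^{(\log d)^{1-\epsilon}}$ bits.*

PROOF. By Lemma 1, Lemma 4 and Theorem 4, a learner with memory at most $dq$ distinguishes the YES and NO games of Theorem 1(b) in time $d^{O(C^3)}\mathrm{poly}(\nu)$.

For (a), take $r=\lfloor C^{-A}\nu\rfloor$, where $A$ is a large constant independent of $C$. By (4), the time is $2^{O(AC^{3-A}\log C)\nu}$. This contradicts Gap-ETH when $A$ is large enough. Also by (4), $\log q/\log d=\Omega(1/\log C)$.

For (b), take $r=\lceil(\log\nu)^{1/\epsilon}\rceil$. The time is $2^{\mathrm{polylog}\,\nu}$. By (4), $\log d=O(r^{1+\epsilon})$, so $(\log d)^{1-\epsilon}\le3r=\log q$ for large $\nu$. □

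Part (a) is also a trade-off between time and memory. A learner with memory $d^{1+c}$ must have a time or regret exponent $C\ge2^{\Omega(1/c)}$.

Theorems 3 and 4 allow $M$ to be any function of the key. The bounds therefore also limit the size of a trained model, however much memory the training uses.

**COROLLARY 1.** *The bounds of Theorems 5 and 6 apply to the output length of any polynomial-time batch learner whose output can be evaluated in polynomial time and has expected classification error at most $1/10$ on every realizable distribution. Such a learner with output length $kd\cdot\mathrm{polylog}(dB)$ exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$.*

PROOF. Replace the test of Lemma 1 by training once and predicting a fresh sample, with $M$ the output model. This gives the lower bounds, with $C$ the exponent of the running time.

For the converse, a realizing model has $bz\ge4/5$ on every sample. Write $\mathbf X=\sum_{i\le k}\pm\mathbf q_i\mathbf q_i^\top$ by the spectral theorem. Rounding all parameters to $O(\log(dB))$ bits preserves the signs of the predictions. Finding a rounded model consistent with a training set is an NP search problem. A union bound over the rounded models shows that $O(kd\log(dB))$ samples suffice. □

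## 5 RELATED WORK

Earlier lower bounds of this kind fall into three groups.

The first group restricts the form of the predictor. Examples are the hardness of completing a matrix with bounded rank [13] and of learning an intersection of two halfspaces by a function of constantly many halfspaces [15]. Such results do not cover sketches, hashed models, stored samples or other small-memory learners.

The second group is unconditional and concerns streams of limited length [5, 23]. These bounds weaken or disappear as more samples arrive. They do not exclude regret $\mathrm{poly}(d)\sqrt T$, whereas our bounds allow any fixed polynomial.

The third group limits model size for general predictors and is closest to our work. Garg et al. [12] used one-way functions to design tasks on which efficient learners need large models, and asked whether this also happens for real-world problems. Our results show that it happens for a model class in practical use, although the distributions are still constructed. Hirahara [14] proved NP-hardness of learning small programs. We borrow his plan of secret sharing under long keys, but his small predictor computes parities and is not an FM. As in his work, the limit on model size avoids the barriers to basing improper learning on NP-hardness [2]. The formula and game hardness that we use is due to Marx [19], Dinur and Safra [10], and Dinur [9]. Our contributions are the two FM realizations, the lookup embedding, and the two hiding theorems.

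## 6 CONCLUSION

We have shown that polynomial time, nearly linear memory and vanishing regret at a polynomial rate cannot be combined for online FMs, under standard worst-case assumptions. Hence no other efficient sketch of nearly linear size can remove the extra regret term of Sketched FTRL. For classification, this holds even when the label is the sign of a product of two linear forms.

Our exponent $c$ is small and depends on the learner's exponents, so the bounds do not reach the $d^2$ memory of FTRL. Polynomial-factor hardness for the weight of monotone formulas would remove this dependence through Theorem 3. Our constant-rank bound does not cover the squared loss.
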